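# MINIMAX ESTIMATION OF A QUADRATIC FUNCTIONAL OF A TREND OBSERVED WITH STATIONARY MIXING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $\int_0^1f^2$ from $n$ noisy equispaced local averages of a bounded function $f$. The errors are strictly stationary, with unknown law, a bounded spectral density and α-mixing coefficients below a given nonincreasing sequence $a(k)$. Over Hölder balls of order $s<1/2$, we prove that the minimax mean absolute error has order $n^{-1/2}+\min_k\{(k/n)^{2s}+a(k)/k\}$. For $a(k)\asymp k^{-\theta}$, we also determine the rate over the Besov balls $B^s_{q,\infty}$ with $s\le1/2$ and $q\ge2$. In the Hölder case, the parametric rate is attainable if and only if $s\ge(1+\theta)/(2+4\theta)$. Quadratic estimators need strictly more smoothness: $1/2$ instead of $1/3$ when $\theta=1$. We construct a nonquadratic multiscale estimator which, given $\theta$, attains the parametric rate wherever this is possible. No estimator does so for all $\theta$ at once. An application to the estimation of the error variance is given.

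**Key words:** Quadratic functional estimation, Fixed design, Minimax rates, Nonquadratic estimators, Mixing dependence.

## 1. Introduction

Let $f:[0,1]\to\mathbb R$ be an unknown bounded function and $(\xi_i)_{i\in\mathbb Z}$ be a centered, strictly stationary sequence of unknown law. We observe

$$Y_i=f_i+\xi_i,\qquad i=1,\ldots,n,\tag{1.1}$$

and wish to estimate a quadratic functional $Q_f$ under one of two sampling schemes:

$$\text{(I)}\quad f_i=n\int_{(i-1)/n}^{i/n}f,\quad Q_f=\int_0^1f^2;\qquad\qquad\text{(P)}\quad f_i=f(i/n),\quad Q_f=\frac1n\sum_{i=1}^nf_i^2.$$

The target in (P) is a Riemann sum because, even without noise, the point values of an $s$-Hölder function determine $\int f^2$ only up to order $n^{-s}$.

For independent observations, the critical smoothness for the rate $1/\sqrt n$ is $1/4$, and quadratic estimators suffice over Hölder and Sobolev balls. See, e.g., [1] and [5], and [16] for the related problem of variance estimation with a fixed design. Nonquadratic estimators are known to be needed over some sparse classes [2]. For dependent observations, Chesneau, Kachour and Navarro [4] showed that a wavelet plug-in estimator attains the parametric rate in a general setting, under a condition which here reads $s>1/2$. Their Remark 4 leaves lower smoothness open. A deterministic design with mixing errors is the subject of their Remark 6 and of their simulations.

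In the density model, one can handle $m$-dependence by discarding pairs of neighbouring observations [9]. In (1.1) this is costly, since neighbouring pairs carry the information on the fine scales of $f$. The resulting confusion between trend and correlated noise is classical [13]. Difference-based estimators of the error structure are studied in [7] for autoregressive errors, in [14] for $m$-dependent errors and in [3] for the long-run variance; see also [10]. To our knowledge, the minimax rate for $Q_f$ over classes of mixing errors was not known.

We determine this rate. When the errors have a bounded spectral density and mixing coefficients $O(k^{-\theta})$, the smallest smoothness that permits the rate $1/\sqrt n$ is as follows.

| | $\theta\to0$ | $\theta=1/2$ | $\theta=1$ | $\theta=2$ | $\theta\to\infty$ |
|---|---|---|---|---|---|
| Hölder balls | $1/2$ | $3/8$ | $1/3$ | $3/10$ | $1/4$ |
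| Balls of $B^s_{2,\infty}$, as in [4] | $1/2$ | $1/2$ | $1/2$ | $1/3$ | $1/4$ |

Even over Hölder balls, no quadratic estimator goes below the second row. The reason is that mixing errors can create covariance at lag $k$ through rare, large excursions. A Hölder trend can reproduce this covariance but not the excursions. The components that it can reproduce in law, at the critical scale, have variance of order $a(k)/k$ only. A quadratic estimator has the same expectation in the two situations, whereas ours damps the excursions scale by scale. Our results are one-dimensional, and the upper bounds use strict stationarity.

Section 2 introduces the classes and a multiscale identity. Section 3 presents the estimator and the main results. Two applications follow in Section 4, and Section 5 contains the proofs.

## 2. Preliminaries

### 2.1. Function space

For $0<s\le1/2$, $2\le q\le\infty$ and $M>0$, let

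$$\mathcal B^s_q=\Big\{f:\ \sup|f|\le M,\quad\|f(\cdot+h)-f\|_{\mathbb L_q([0,1-h])}\le Mh^s\ \text{ for }0<h<1\Big\}.$$

For $q=\infty$ the inequality is understood pointwise, so that $\mathcal B^s_\infty$ is a Hölder ball. Scheme (P) is only considered with $q=\infty$. Up to the radius, $\mathcal B^s_2$ is the class used in [4] for regression.

We write $e_h=(h/n)^{2s}$. In both schemes, Jensen's inequality gives

$$\Big(\frac1n\sum_{i=1}^{n-h}|f_{i+h}-f_i|^q\Big)^{1/q}\le M\sqrt{e_h},\qquad1\le h<n,\tag{2.1}$$

and the same bound with any smaller exponent. Writing the variance of $f$ on each cell as a double integral, we also get

$$\Big|Q_f-\frac1n\sum_{i=1}^nf_i^2\Big|\le M^2e_1.\tag{2.2}$$

### 2.2. Errors

Let $\alpha(k)$ be the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over $A\in\sigma(\xi_i,i\le0)$ and $B\in\sigma(\xi_i,i\ge k)$. Let $\beta(k)\ge\alpha(k)$ be the total variation distance between the joint law of these two half-sequences and the product of their laws.

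Fix $\sigma>0$. For a nonincreasing sequence $a$ with values in $[0,1]$, let $\mathcal N(a)$ be the class of centered, strictly stationary sequences such that $\alpha(k)\le a(k)$ for all $k\ge1$ and

$$\mathrm E\Big(\sum_iw_i\xi_i\Big)^2\le\sigma^2\sum_iw_i^2\quad\text{for every finitely supported }w.\tag{2.3}$$

Condition (2.3) means that the spectral density is bounded. It plays the role of assumption (3.3) in [4]. No higher moment is required.

We use the classical inequality

$$|\mathrm{Cov}(U,V)|\le4\alpha(k)\|U\|_\infty\|V\|_\infty,\tag{2.4}$$

for real $U,V$ measurable with respect to a past and a future at distance at least $k$ (see [6]). In particular, (2.3) holds for some $\sigma$ if the errors are bounded and $\sum\alpha(k)<\infty$.

The minimax mean absolute error (MAE) is

$$\mathcal R_n=\inf_{\tilde Q}\ \sup_{f\in\mathcal B^s_q,\ \xi\in\mathcal N(a)}\mathrm E_{f,\xi}|\tilde Q-Q_f|.$$

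### 2.3. A multiscale identity

We extend vectors of $\mathbb R^n$ by zero to $\mathbb Z$. Set $\langle y,y'\rangle=n^{-1}\sum_{i\in\mathbb Z}y_iy_i'$, with norm $\|\cdot\|$, and $(Sy)_i=y_{i+1}$. For an integer $L\ge1$, define

$$A_L=\frac1L\sum_{k=0}^{L-1}S^k,\qquad\Delta_L=(1-S^{2L})A_L,\qquad G_L(y)=\langle A_Ly,H(S^L)A_Ly\rangle,$$

where $H(z)=(4z^2+5z^3-2z^4-3z^5)/4$. Thus $(\Delta_Ly)_i$ is the difference of the means of $y$ over two separated blocks of length $L$.

**Lemma 1.** *With $(c_4,\ldots,c_9)=(16,16,16,11,6,3)/16$,*

$$G_L(y)-G_{2L}(y)=-\sum_{r=4}^9c_r\langle\Delta_Ly,S^{rL}\Delta_Ly\rangle.$$

Each product on the right involves four mutually separated blocks. Under stationarity and mixing, the noises in its two factors are therefore nearly independent and nearly symmetric, whatever the error law.

## 3. Estimator and results

### 3.1. Estimator

Let $\psi$ be the 4-periodic function equal to $x$ on $[-1,1]$ and to $2-x$ on $[1,3]$. It is odd and 1-Lipschitz, and

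$$\psi(x)=\frac8{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi x}2.\tag{3.1}$$

The absolute values of these coefficients sum to one. This is what allows us to work under α-mixing.

Choose powers of two $1\le m\le N\le n$, and let $\mathcal L=\{m,2m,\ldots,N/2\}$, which is empty if $m=N$. For $L\in\mathcal L$, choose $T_L>0$ and put $\psi_L(x)=T_L\psi(x/T_L)$. Let $I_L=\{i:1\le i\le n-12L+1\}$ and

$$X_{L,r,i}=\begin{cases}\psi_L\big((\Delta_LY)_i\big)\,\psi_L\big((\Delta_LY)_{i+rL}\big)&\text{if }i\in I_L,\\(\Delta_LY)_i\,(\Delta_LY)_{i+rL}&\text{otherwise.}\end{cases}$$

Our estimator is

$$\hat Q=G_N(Y)-\sum_{L\in\mathcal L}\sum_{r=4}^9\frac{c_r}n\sum_{i\in\mathbb Z}X_{L,r,i}.\tag{3.2}$$

The first term is a coarse plug-in estimator in the spirit of [4], and the others recover the fine scales. Bounded odd transformations come from robust statistics [8]. Products of disjoint increments are used in [12] to estimate moments of dependent noise.

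We use two tunings, each indexed by a target accuracy $\rho$. Neither involves $s$, $q$, $M$ or $\sigma$.

**Tuning A** (any $a$, and $n^{-1/2}\le\rho\le1$). Let $m$ and $N$ be the smallest powers of two with $a(m)/m\le\rho$ and $1/N\le\rho$. Set

$$T_L^2=m^{-1}\big(1+\log_2(L/m)\big)^{-2}.$$

**Tuning B** (for $a(k)=\min(1,a_0k^{-\theta})$, and $1/n\le\rho\le1$). Put $\vartheta=\max(1,\theta)$. Let $m\le m'\le N$ be the largest powers of two not exceeding $\rho^{-1/(1+\theta)}$, $\rho^{-1/\vartheta}$ and $\rho^{-1}$ respectively. Set

$$T_L^2=\begin{cases}\rho L^\theta\omega_L&\text{if }L<m',\\ \big(1+\log_2(L/m')\big)^2&\text{if }L\ge m',\end{cases}\qquad\omega_L=\big(1+\log_2\tfrac Lm\big)^{-2}+\big(1+\log_2\tfrac{m'}L\big)^{-2}.$$

### 3.2. Results

Throughout, $n\ge4$. Theorem 1 treats Hölder balls under an arbitrary mixing rate.

**Theorem 1.** *Consider either sampling scheme, with $0<s<1/2$ and $q=\infty$. Let $a$ be any nonincreasing sequence in $[0,1]$, and set*

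$$r_n=\frac1{\sqrt n}+\min_{1\le k\le n}\Big\{\Big(\frac kn\Big)^{2s}+\frac{a(k)}k\Big\}.$$

*There exist $c,C>0$, depending only on $s$, $M$ and $\sigma$, such that*

$$c\,r_n\le\mathcal R_n\le C\,r_n.$$

*Moreover, if $r_n\le K\rho$ for some $K\ge1$, then the maximal MAE of $\hat Q$ with Tuning A is at most $C'\rho$, where $C'$ depends only on $K$, $s$, $M$ and $\sigma$.*

Theorem 2 treats the Besov scale under polynomial mixing. Put $\lambda=1-2/q$ and

$$\kappa_1=\frac1{2s}+\frac1{1+\theta},\qquad\kappa_2=\frac1{2s}+\frac1\vartheta\Big(1-\frac{\theta\lambda}{2s}\Big),\qquad\kappa=\max(2,\kappa_1,\kappa_2).$$

**Theorem 2.** *Let $a(k)=\min(1,a_0k^{-\theta})$ with $a_0,\theta>0$. Let $0<s\le1/2$ and $2\le q\le\infty$, with $q=\infty$ in scheme (P). Then*

$$\mathcal R_n\asymp n^{-1/\kappa}.$$

*Uniformly over $f\in\mathcal B^s_q$ and $\xi\in\mathcal N(a)$, the estimator $\hat Q$ with Tuning B has the following properties.*

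*(i) If $n^{-1/\kappa}\le\rho\le1$, then $\mathrm E|\hat Q-Q_f|\le C\rho$.*

*(ii) If $\max(\kappa_1,\kappa_2)<2$, $\theta\ne1$ and $\rho=1/(\sqrt n\ln n)$, then*

$$\mathrm E\Big|\hat Q-Q_f-\frac2n\sum_{i=1}^nf_i\xi_i\Big|=o(n^{-1/2}).$$

**Remark 1.** The parametric rate is attainable if and only if

$$s\ge\max\Big\{\frac{1+\theta}{2+4\theta},\ \frac{\vartheta-\theta\lambda}{4\vartheta-2}\Big\}.\tag{3.3}$$

The first term is the larger for $q=\infty$, and the second for $q=2$. With $\rho=n^{-1/2}$, the estimator depends only on $\theta$ and attains the parametric rate on the whole region (3.3). For this model, this answers the question in [4, Remark 4].

**Remark 2.** Outside (3.3), Lepski's method [11] gives adaptation to $(s,q)$ in probability, with a logarithmic loss. For $\rho=1,1/2,1/4,\ldots\ge1/n$, form the intervals $\hat Q\pm\rho\ln^2n$. Choose a point common to the longest possible initial run of them. By (i) and Markov's inequality, all those with $\rho\ge n^{-1/\kappa}$ contain $Q_f$ with probability $1-O(1/\ln n)$. On this event the error is at most $4n^{-1/\kappa}\ln^2n$.

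Theorem 3 shows that both the nonquadratic form and the knowledge of $\theta$ matter.

**Theorem 3.** *Consider either sampling scheme, with $0<s\le1/2$, $q=\infty$ and $a$ as in Theorem 2.*

*(i) Every estimator that is a polynomial of degree at most two in $Y_1,\ldots,Y_n$ has maximal MAE at least $c\,n^{-2s\vartheta/(2s+\vartheta)}$. This is polynomially larger than $\mathcal R_n$ whenever $s<\vartheta/(4\vartheta-2)$.*

*(ii) Let $s<(1+\theta)/(2+4\theta)$, and suppose that $\sup_{\xi\in\mathcal N(a)}\mathrm E_{0,\xi}|\tilde Q_n|=O(n^{-1/2})$. Then, for i.i.d. Gaussian errors $\epsilon$ of variance $\sigma^2/2$ and all large $n$,*

$$\sup_{f\in\mathcal B^s_\infty}\mathrm E_{f,\epsilon}|\tilde Q_n-Q_f|\ge c\,n^{-1/\kappa_1}.$$

**Remark 3.** By (ii), an estimator with the parametric rate at $f=0$ for every $\theta>0$ loses this rate for every $s<1/2$, even with independent errors. In this sense the threshold $1/2$ of [4] is optimal when nothing is known about the mixing rate.

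**Remark 4.** The errors in our lower bounds satisfy $\beta(k)\le a(k)$. Except in Theorem 3(ii), they can be taken uniformly bounded. Hence neither β-mixing nor higher moments improve the rates.

## 4. Applications

### 4.1. Regression with exponentially mixing errors

**Model.** We consider (1.1) under either scheme.

**Assumptions.** We take $a(k)=\min(1,a_0e^{-b_0k})$ with $a_0,b_0>0$. This covers the Gaussian AR(1) errors simulated in [4, Section 5.1].

**Result.** Proposition 1 gives adaptation at every smoothness considered and shows that a logarithm is unavoidable.

**Proposition 1.** *For $0<s\le1/2$ and $2\le q\le\infty$, with $q=\infty$ in scheme (P),*

$$\mathcal R_n\asymp n^{-1/2}+(\ln n/n)^{2s}.$$

*For large $n$, this rate is attained by (3.2) with $T_L=\ln n$, where $m$ is the smallest power of two with $m\ge(4/b_0)\ln n$ and $N$ is the largest power of two with $N\le\sqrt n$.*

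In particular, at $s=1/4$ the minimax rate is $\sqrt{\ln n/n}$.

### 4.2. Error variance under a rough trend

**Model.** We observe $Y_i=f(i/n)+\xi_i$ and estimate $\gamma=\mathrm E\xi_1^2$.

**Assumptions.** The trend belongs to $\mathcal B^s_\infty$ with $0<s\le1/2$. The errors are centered and strictly stationary, with $|\xi_1|\le B$ and $\alpha(k)\le a_0k^{-\theta}$, where $\theta>1$.

**Result.** Let $\hat\gamma=n^{-1}\sum Y_i^2-\hat Q$, with Tuning B.

**Proposition 2.** *The minimax MAE for $\gamma$ has order $n^{-1/\max(2,\kappa_1)}$, and $\hat\gamma$ attains it when $\rho$ equals this rate. If $s>(1+\theta)/(2+4\theta)$ and $\rho=1/(\sqrt n\ln n)$, then, uniformly over the model,*

$$\mathrm E\Big|\hat\gamma-\frac1n\sum_{i=1}^n\xi_i^2\Big|=o(n^{-1/2}).$$

*No quadratic estimator attains the parametric rate when $s<\theta/(4\theta-2)$.*

Thus, for every $s\ge1/3$, $\hat\gamma$ is asymptotically as good as the empirical variance of the unobserved errors. The last assertion covers the usual difference-based estimators and residual sums of squares from linear smoothers, when their tuning is deterministic.

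## 5. Proofs

Below, $c$ and $C$ are positive constants that may vary between occurrences. They do not depend on $n$, $\rho$, the scales, $f$ or the law of $\xi$.

**Proof of Lemma 1.** Write $z=S^L$, a unitary operator. Since $A_{2L}=\frac12(1+z)A_L$, we have $G_L(y)-G_{2L}(y)=\langle A_Ly,D(z)A_Ly\rangle$ with

$$D(z)=H(z)-\frac{(1+z)^2}{4z}H(z^2)=\frac{z^2(1+z)^2}{16}\big(16-16z-5z^3+2z^5+3z^7\big).$$

The last factor equals $(1-z)^2(16+16z+16z^2+11z^3+6z^4+3z^5)$. Hence $D(z)=-(1-z^{-2})(1-z^2)\sum_rc_rz^r$, which is the claim. □

### 5.1. Upper bounds

Let $R=\hat Q-Q_f-2n^{-1}\sum f_i\xi_i$. By (2.3),

$$\mathrm E|\hat Q-Q_f|\le\mathrm E|R|+2M\sigma/\sqrt n.\tag{5.1}$$

We also write $f$ for the vector $(f_i)$, and set

$$\tau_L=\frac1n\sum_{i=1}^{n-3L+1}(\Delta_Lf)_i^2\,\mathbf 1\{|(\Delta_Lf)_i|>T_L/2\}.$$

**Lemma 2.** *For $f\in\mathcal B^s_q$, $\xi\in\mathcal N(a)$ and any tuning,*

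$$\mathrm E|R|\le C\Big(e_m+\frac1N+\sqrt{\frac{e_N}n}+\frac1{\sqrt{nm}}+\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4\Big),$$

*where $C$ depends only on $s,M,\sigma$ and, with sums over $L\in\mathcal L$,*

$$\Sigma_1=\sum a(L)T_L^2,\quad\Sigma_2=\sum\sqrt{\frac{La(L)}n}\,T_L^2,\quad\Sigma_3=\sum\frac{e_L}{LT_L^2},\quad\Sigma_4=\sum\tau_L.$$

**Proof.** By Lemma 1, $R=R_1+R_2-\sum_{L,r}c_rR_{L,r}$, where

$$R_1=G_m(f)-Q_f,\qquad R_2=G_N(Y)-G_N(f)-2\langle f,\xi\rangle,$$

$$R_{L,r}=\frac1n\sum_i\big\{X_{L,r,i}-(\Delta_Lf)_i(\Delta_Lf)_{i+rL}\big\}.$$

*Upper bound for $R_1$.* We can write $G_L(y)=\sum_{|h|\le6L}k_{L,h}\langle y,S^hy\rangle$, with $\sum_hk_{L,h}=1$ and $\sum_h|k_{L,h}|\le7/2$. By (2.1), $|f_i|\le M$ and $2s\le1$,

$$\|S^hf-f\|^2\le3M^2e_{|h|},\qquad h\in\mathbb Z.\tag{5.2}$$

Since $\langle f,S^hf\rangle=\|f\|^2-\frac12\|S^hf-f\|^2$, (2.2) yields $|R_1|\le Ce_m$.

*Upper bound for $R_2$.* We have $R_2=\langle w,\xi\rangle+G_N(\xi)$ with $w=\sum_hk_{N,h}(S^h+S^{-h}-2)f$. By (5.2), $\|w\|^2\le Ce_N$. Also $|G_N(\xi)|\le\frac72\|A_N\xi\|^2$. Therefore (2.3) gives

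$$\mathrm E|R_2|\le C\big(\sqrt{e_N/n}+1/N\big).$$

*Boundary terms of $R_{L,r}$.* At most $15L$ indices $i\notin I_L$ contribute. As $|(\Delta_Lf)_i|\le2M$ and $\mathrm E(\Delta_L\xi)_i^2\le2\sigma^2/L$, their contribution to $\mathrm E|R_{L,r}|$ is at most $C\sqrt L/n$. The sum over $L$ is at most $C\sqrt N/n\le C\sqrt{e_N/n}$.

*Bias of the interior terms.* Fix $L$ and $r$. Write $T=T_L$, $X_i=X_{L,r,i}$, $t_i=(\Delta_Lf)_i$ and $t_i'=t_{i+rL}$. By (2.1) and Jensen's inequality,

$$\Big(\frac1n\sum_{i=1}^{n-3L+1}|t_i|^q\Big)^{1/q}\le M\sqrt{2e_L},\tag{5.3}$$

and likewise with any smaller exponent. For $i\in I_L$,

$$X_i=\psi_L(t_i+U_1-U_2)\,\psi_L(t_i'+U_3-U_4),$$

where $U_1,\ldots,U_4$ are the means of $\xi$ over the blocks of length $L$ starting at $i$, $i+2L$, $i+rL$ and $i+(r+2)L$. These four variables have the same law, and successive blocks are at distance at least $L$.

By (3.1), $X_i/T^2$ is a linear combination of products $\prod_{j=1}^4\exp(\mathrm iv_jU_j)$, with real $v_j$ and coefficients of total modulus at most one. We argue as in [15]. Three applications of (2.4), to real and imaginary parts, show that the expectation of each product is within $48a(L)$ of the product of the expectations. Hence

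$$|\mathrm EX_i-g(t_i)g(t_i')|\le48a(L)T^2,\qquad g(t)=\mathrm E\psi_L(t+V),$$

where $V$ is the difference of two independent copies of $U_1$.

As $V$ is symmetric and $\psi$ is odd, $g(0)=0$. Thus $|g(t)|\le|t|$ and

$$g(t)-t=\mathrm E\{\psi_L(t+V)-\psi_L(V)-t\}.$$

The expression in braces is bounded by $2|t|$, and vanishes when $|t|\le T/2$ and $|V|\le T/2$. By Chebyshev's inequality, $|g(t)-t|\le16\sigma^2|t|/(LT^2)$ for $|t|\le T/2$. Consequently, for all $t,t'$,

$$|g(t)g(t')-tt'|\le\frac{C|tt'|}{LT^2}+2t^2\mathbf 1\{|t|>T/2\}+2t'^2\mathbf 1\{|t'|>T/2\}.$$

With (5.3), we obtain

$$\frac1n\sum_{i\in I_L}|\mathrm EX_i-t_it_i'|\le C\Big(a(L)T^2+\frac{e_L}{LT^2}+\tau_L\Big).\tag{5.4}$$

*Fluctuation of the interior terms.* Let $\mathcal F_k=\sigma(\xi_j,j\le k)$ and $D_i=X_i-\mathrm E(X_i\mid\mathcal F_{i-L})$. Applying (2.4) to $X_i$ and to the sign of $\mathrm E(X_i\mid\mathcal F_{i-L})-\mathrm EX_i$ gives

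$$\mathrm E\big|\mathrm E(X_i\mid\mathcal F_{i-L})-\mathrm EX_i\big|\le4a(L)T^2.\tag{5.5}$$

The variable $D_i$ is $\mathcal F_{i+12L}$-measurable, so $D_i$ and $D_j$ are orthogonal for $|i-j|\ge13L$. Therefore $\mathrm E(\sum D_i)^2\le26L\sum\mathrm{Var}(X_i)$.

Let $u=\psi_L(t_i+U_1-U_2)-\psi_L(t_i)$, and define $u'$ in the same way from the second factor. Both are bounded by $2T$ and have second moment at most $2\sigma^2/L$. By (2.4), $\mathrm E(u^2u'^2)\le C(L^{-2}+a(L)T^4)$. Since

$$X_i-\psi_L(t_i)\psi_L(t_i')=\psi_L(t_i)u'+\psi_L(t_i')u+uu',$$

we get $\mathrm{Var}(X_i)\le C\{(t_i^2+t_i'^2)/L+L^{-2}+a(L)T^4\}$. Thus

$$\frac1n\mathrm E\Big|\sum_{i\in I_L}D_i\Big|\le C\Big(\sqrt{\frac{e_L}n}+\frac1{\sqrt{nL}}+\sqrt{\frac{La(L)}n}\,T^2\Big).\tag{5.6}$$

Summing (5.4), (5.5) and (5.6) over $r$ and $L$ proves the lemma. □

**Proof of the upper bound in Theorem 1.** Suppose that $r_n\le K\rho$, and let $k$ attain the minimum in $r_n$. Every integer $k'\ge Kk$ satisfies $a(k')/k'\le\rho$. Hence $m\le2Kk$ and $e_m\le2K^2\rho$. The first four terms in Lemma 2 are therefore at most $C\rho$.

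Write $L=2^lm$. For $L\in\mathcal L$ we have $L\le1/\rho$, so $La(L)\le a(m)/\rho\le m$. It follows that

$$\Sigma_1\le C\frac{a(m)}m\le C\rho,\qquad\Sigma_2\le\frac C{\sqrt{nm}},\qquad\Sigma_3\le e_m\sum_{l\ge0}2^{(2s-1)l}(1+l)^2\le C\rho.$$

Finally, by (5.3) with $q=\infty$, the coefficients occurring in $\tau_L$ satisfy

$$t_i^2\le Ce_L\le C\rho\,2^{2sl}\le C\,2^{(2s-1)l}/m.$$

This is smaller than $T_L^2/4$ once $l$ exceeds a constant, and then $\tau_L=0$. For the remaining $l$, $\tau_L\le Ce_L\le C\rho$. By (5.1), the MAE is at most $C\rho$. Taking $\rho=\min(1,r_n)$ and $K=3$ gives $\mathcal R_n\le Cr_n$. □

**Proof of Theorem 2 (i) and (ii).** For $q=\infty$ we have $\kappa_2<\kappa_1$, since $(1-\theta)/\vartheta<1/(1+\theta)$ and $2s\le1$. This inequality persists for large finite $q$, for which (5.3) also holds. We may therefore assume $q<\infty$.

In case (i), and for large $n$ in case (ii), we have $n\ge\rho^{-\max(\kappa_1,\kappa_2)}$. By the definitions of $\kappa_1$ and $\kappa_2$, this gives

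$$e_m\le\rho,\qquad e_{m'}\,m'^{-\theta\lambda}\le C\rho.\tag{5.7}$$

Note that $\sum_{L<m'}\omega_L\le4$, and that scales $L\ge m'$ occur only when $\theta>1$.

*Upper bounds for $\Sigma_1$ and $\Sigma_2$.* The scales $L<m'$ contribute at most $C\rho$ to $\Sigma_1$ and $C\rho\,m'^{(1+\theta)/2}n^{-1/2}$ to $\Sigma_2$. If $\theta>1$, the other scales contribute at most $Cm'^{-\theta}$ and $Cm'^{(1-\theta)/2}n^{-1/2}$ respectively. Hence

$$\Sigma_1\le C\rho,\qquad\Sigma_2\le Cn^{-1/2}\rho^{|\theta-1|/(2\vartheta)}.$$

*Upper bound for $\Sigma_3$.* For $L=2^lm<m'$, we have $LT_L^2\ge c\,2^{(1+\theta)l}(1+l)^{-2}$ and $e_L\le2^le_m$. For $L\ge m'$, we have $e_L/L\le e_m$, and the numbers $T_L^{-2}$ have a bounded sum. Thus $\Sigma_3\le C\rho$.

*Upper bound for $\Sigma_4$.* By (5.3), $\tau_L\le Ce_L^{q/2}T_L^{2-q}$. For $L<m'$, this reads

$$\tau_L\le C\rho\,\omega_L^{1-q/2}x_L^{q/2},\qquad x_L=e_LL^{-\theta\lambda}/\rho.$$

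The sequence $x_L$ is proportional to $L^{2s-\theta\lambda}$. By (5.7), $x_m\le m^{-\theta\lambda}$ and $x_{m'}\le C$.

If $2s\ne\theta\lambda$, then $x_L$ decreases geometrically along the scales, starting from one of the two ends. The factor $\omega_L^{-1}$ grows at most quadratically in the number of steps from that end. If $2s=\theta\lambda$, then $x_L\le m^{-2s}$, while the number of scales and $\omega_L^{-1/2}$ are at most $C\ln(2m)$. In both cases $\sum_{L<m'}\tau_L\le C\rho$.

For $L\ge m'$, we have $\tau_L=0$ as soon as $T_L\ge4M$. This leaves a bounded number of scales, all with $L\le Cm'$. For these, (5.7) and $m'^{-\theta}\asymp\rho$ give $\tau_L\le Ce_{m'}^{q/2}\le C\rho$.

Lemma 2 now yields

$$\mathrm E|R|\le C\rho+Cn^{-1/2}\big\{(N/n)^s+m^{-1/2}+\rho^{|\theta-1|/(2\vartheta)}\big\}.$$

This proves (ii) and, with (5.1), also (i). □

### 5.2. Lower bounds

We use a random trend that can also be regarded as part of the noise. For independent errors, a related idea is used in [16]. The main task here is to bound the mixing coefficients of the resulting noise.

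Let $(\epsilon_i)$ be i.i.d. and centered, with variance at most $\sigma^2/2$ and a density $\varphi$ of finite Fisher information $I$. We may take $\varphi$ Gaussian or compactly supported. In either case

$$\int\big(\sqrt{\varphi(x+u)}-\sqrt{\varphi(x)}\big)^2dx\le Iu^2/4.$$

The squared Hellinger distance is subadditive over products. Hence, for deterministic sequences $v,v'$, the laws of $\epsilon+v$ and $\epsilon+v'$ are at $\mathbb L_1$ distance at most

$$\Big(I\sum_i(v_i-v_i')^2\Big)^{1/2}.\tag{5.8}$$

Comparing the constant functions $M/2$ and $M/2+c/\sqrt n$ gives $\mathcal R_n\ge c/\sqrt n$ in all our settings.

Fix an integer $1\le\ell\le n$, an amplitude $b>0$ and $p\in(0,1]$. Take mutually independent variables $B_k,\zeta_k$, $k\in\mathbb Z$, independent of $\epsilon$. Here $B_k$ is Bernoulli with parameter $1/(2\ell)$, and $\zeta_k$ equals $\pm b$ with probability $p/2$ each and $0$ otherwise. With $\Lambda(u)=\max\{0,\min(u,1-u)\}$, define

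$$J_k=B_k\prod_{j=1}^{\ell-1}(1-B_{k-j}),\qquad W(x)=\sum_{k\in\mathbb Z}J_k\zeta_k\,\Lambda\Big(\frac{x-k}\ell\Big).$$

In scheme (I), put $F(x)=W(nx)$ and $\eta_i=\int_{i-1}^iW$. In scheme (P), put $F(x)=W(nx-1/2)$ and $\eta_i=W(i-1/2)$. In both cases $F_i=\eta_i$ for $1\le i\le n$.

**Lemma 3.** *(a) We have $|F|\le b$ and $|F(x)-F(y)|\le b(n|x-y|/\ell)^s$. Moreover $\mathrm EQ_F\ge c_0pb^2$ for an absolute constant $c_0>0$.*

*(b) The sequence $\eta$ is centered and strictly stationary. Its covariances depend on $(p,b)$ only through $pb^2$. If $4\ell pb^2\le\sigma^2$, then $\epsilon+\eta$ satisfies (2.3).*

*(c) The mixing coefficients of $\epsilon+\eta$ satisfy $\beta(k)\le\min(I\ell b^2,2p)$ for $k\ge1$, and $\beta(k)=0$ for $k\ge2\ell-1$.*

**Proof.** (a) Indices with $J_k=1$ are at least $\ell$ apart, so the bumps do not overlap. Thus $|W|\le b/2$ and $W$ is $(b/\ell)$-Lipschitz, which gives the first two bounds. The third follows from $\mathrm P(J_k=1)\ge1/(4\ell)$, since $\ell\int\Lambda^2$ and $\sum_{j=1}^\ell\Lambda^2((j-1/2)/\ell)$ are both at least $c\ell$.

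(b) Stationarity holds by construction. The $\zeta_k$ are independent and centered with variance $pb^2$, so only products involving a single bump contribute to the covariances. These are therefore proportional to $pb^2$, bounded by $pb^2$, and zero at lags $\ge\ell$. Their absolute sum is at most $2\ell pb^2$, and (2.3) follows.

(c) The variable $\eta_i$ depends only on the pairs $(B_k,\zeta_k)$ with $i-2\ell+1\le k\le i-1$. This proves the last assertion. It remains to bound $\beta(1)$.

Let $Z=(B_k,\zeta_k)_{2-2\ell\le k\le-1}$. Given $Z=z$, the past $(\epsilon_i+\eta_i)_{i\le0}$ and the future $(\epsilon_i+\eta_i)_{i\ge1}$ are independent. Call their conditional laws $P_z$ and $P_z'$, and their unconditional laws $\bar P$ and $\bar P'$.

Changing $z$, with the other pairs fixed, alters at most $2\ell$ of the $\eta_i$ on each side, each by at most $b$. By (5.8) and convexity, $\|P_z-\bar P\|_1$ and $\|P_z'-\bar P'\|_1$ are at most $b\sqrt{2I\ell}$. The joint law minus the product law equals

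$$\mathrm E\big[(P_Z-\bar P)\otimes(P_Z'-\bar P')\big].$$

Its $\mathbb L_1$ norm is thus at most $2I\ell b^2$, so $\beta(1)\le I\ell b^2$.

For the other bound, delete the bumps with $1-\ell\le k\le-1$. This changes the sequence with probability at most $p/2$. The modified past uses only pairs of index $\le-\ell$, and the modified future only pairs of index $\ge1-\ell$, so they are independent. Comparing the joint laws and the two marginals gives $\beta(1)\le3p/2$. □

The data have the same law under the trend $0$ with errors $\epsilon+\eta$ as under the random trend $F$ with errors $\epsilon$. Since $Q_F\le|\tilde Q|+|\tilde Q-Q_F|$, every estimator satisfies

$$\mathrm E\big(Q_F\mathbf 1\{F\in\mathcal B^s_q\}\big)\le\mathrm E_{0,\epsilon+\eta}|\tilde Q|+\sup_{f\in\mathcal B^s_q}\mathrm E_{f,\epsilon}|\tilde Q-Q_f|.\tag{5.9}$$

**Proof of the lower bound in Theorem 1.** The argument also applies to $s=1/2$. Let $k_*\le n$ be the smallest $k$ with $a(k)/k\le e_k$. Take $\ell=\lceil k_*/2\rceil$, $p=1$ and $b^2=c_1e_\ell$, with $c_1$ small. Then $F\in\mathcal B^s_\infty$ by Lemma 3(a).

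If $k_*=1$, then $\epsilon+\eta$ is i.i.d. and $\ell b^2\le c_1$. Otherwise $\ell\le k_*-1$, and the minimality of $k_*$ gives

$$\ell b^2\le c_1(k_*-1)e_{k_*-1}\le c_1a(k_*-1).$$

By Lemma 3(c), $\beta(k)\le a(k)$ for $k<k_*$, and $\beta(k)=0$ for $k\ge k_*\ge2\ell-1$. In both cases Lemma 3(b) shows that $\epsilon+\eta\in\mathcal N(a)$. The left side of (5.9) is at least

$$c_0c_1e_\ell\ge c\,e_{k_*}\ge\frac c2\min_k\{e_k+a(k)/k\}.\tag{5.10}$$

Together with $\mathcal R_n\ge c/\sqrt n$, this proves Theorem 1. □

**Proof of the lower bound in Theorem 2.** The minimum in (5.10) is at least $cn^{-1/\kappa_1}$, and $\mathcal B^s_\infty\subset\mathcal B^s_q$. It remains to treat the case $\kappa_2>\max(2,\kappa_1)$. Then $q<\infty$, so the scheme is (I). Let $\rho=n^{-1/\kappa_2}$ and

$$\ell=\lfloor\rho^{-1/\vartheta}\rfloor,\qquad p=c_1\ell^{-\theta},\qquad b^2=c_2\rho\,\ell^\theta.\tag{5.11}$$

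Fix $c_1\le1$ small enough that $2p\le a(2\ell)$. We have $b^2\le c_2$ and $\ell pb^2\le c_2$. By Lemma 3, $\epsilon+\eta\in\mathcal N(a)$ when $c_2$ is small.

Let $\nu$ be the number of $k\in(-\ell,n)$ with $B_k\zeta_k\ne0$. It is binomial, with mean at most $\mu=pn/\ell$. As $1+\theta\le2\vartheta$, we have $\mu\ge c_1n\rho^2\ge c_1$, and so $\mathrm E\nu^2\le(1+1/c_1)\mu^2$. Since $Q_F\le\nu b^2\ell/n$, for any $K>0$,

$$\mathrm E\big(Q_F\mathbf 1\{\nu>K\mu\}\big)\le\frac{b^2\ell}n\,\frac{\mathrm E\nu^2}{K\mu}\le\frac{1+1/c_1}K\,pb^2.$$

Fix $K$ so that this is at most $c_0pb^2/2$.

On $\{\nu\le K\mu\}$, the support of $F$ has measure at most $Kp$. Hence

$$\|F(\cdot+h)-F\|_{\mathbb L_q([0,1-h])}^2\le(2Kp)^{2/q}\,\frac{b^2}{e_\ell}\,h^{2s}\le Cc_2\,\frac{\rho\,\ell^{\theta\lambda}}{e_\ell}\,h^{2s}.$$

By the definition of $\kappa_2$, $e_\ell\asymp\rho\,\ell^{\theta\lambda}$. So $F\in\mathcal B^s_q$ on this event when $c_2$ is small. The left side of (5.9) is then at least $c_0pb^2/2=c\rho$. This completes the proof of Theorem 2. □

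**Proof of Theorem 3.** (i) Let $\rho=n^{-2s\vartheta/(2s+\vartheta)}$, and define $(\ell,p,b)$ by (5.11). Then $\ell\le n$, $e_\ell\asymp\rho$, and $\epsilon+\eta\in\mathcal N(a)$ as above. Build $F'$ and $\eta'$ from the parameters $(\ell,1,b\sqrt p)$. As $pb^2=c_1c_2\rho$, we have $F'\in\mathcal B^s_\infty$ when $c_2$ is small.

By Lemma 3(b), $\epsilon+\eta$ and $\epsilon+\eta'$ have the same means and covariances. A polynomial $\tilde Q$ of degree at most two therefore has the same expectation under both. Thus

$$c_0pb^2\le\mathrm EQ_{F'}\le|\mathrm E_{0,\epsilon+\eta}\tilde Q|+\sup_{f\in\mathcal B^s_\infty}|\mathrm E_{f,\epsilon}\tilde Q-Q_f|,$$

which is the stated bound. The number $1/(2s)+1/\vartheta$ always exceeds $\kappa_1$, and it exceeds $2$ exactly when $s<\vartheta/(4\vartheta-2)$. The comparison with $\mathcal R_n$ follows from Theorem 2.

(ii) With Gaussian $\epsilon$, (5.10) shows that the right side of (5.9) is at least $cn^{-1/\kappa_1}$. Its first term is $O(n^{-1/2})$, which is negligible because $\kappa_1>2$. □

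### 5.3. Proofs for the applications

**Proof of Proposition 1.** For large $n$ we have $m\le N$ and $T_L\ge4M$, so $\Sigma_4=0$. There are at most $\log_2n$ scales, and each satisfies $a(L)\le a_0n^{-4}$ and $e_L/L\le e_m$. Thus $\Sigma_1+\Sigma_2\le Cn^{-1/2}$ and $\Sigma_3\le Ce_m$. Lemma 2 and (5.1) give the upper bound.

If $k\le(s/b_0)\ln n$, then $a(k)/k\ge cn^{-s}/\ln n\ge c(\ln n/n)^{2s}$. For larger $k$, $e_k\ge c(\ln n/n)^{2s}$. The lower bound follows from (5.9), (5.10) and $\mathcal R_n\ge c/\sqrt n$. □

**Proof of Proposition 2.** By (2.4) and $\theta>1$, condition (2.3) holds with a fixed $\sigma$, and $\mathrm E|n^{-1}\sum\xi_i^2-\gamma|\le C/\sqrt n$. Moreover $\hat\gamma-n^{-1}\sum\xi_i^2=-R$. The upper bounds follow from the bound on $\mathrm E|R|$ in the proof of Theorem 2.

For the lower bounds, take $\epsilon$ supported in $[-B/2,B/2]$, and choose the constants in the constructions so that $b\le B$. In scheme (P), the variances of $\epsilon+\eta$ and $\epsilon$ differ by $\mathrm E\eta_1^2=\mathrm EQ_F$. The construction leading to (5.10) therefore gives the lower bound $cn^{-1/\kappa_1}$ for $\gamma$. In the same way, the construction in Theorem 3(i) gives a bias of at least $cn^{-2s\theta/(2s+\theta)}$ for quadratic estimators.

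Finally, take $f=0$ and i.i.d. errors equal to $\pm B$ with probability $u/2$ each and to $0$ otherwise. The samples with $u=1/2$ and $u=1/2+c/\sqrt n$ have Kullback divergence $O(c^2)$, and their values of $\gamma$ differ by $cB^2/\sqrt n$. This gives the lower bound of order $n^{-1/2}$. □
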